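# The Power of the Repeated Differentially Oblivious Shuffle with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A repeated differentially oblivious (DO) shuffler applies one secret permutation to many rounds of messages. Zhou and Shi showed that, for fixed locally private randomizers, its leakage $\epsilon_1$ is paid only once. We ask what such a shuffler can compute if the server may reply between rounds, and how many times $\epsilon_1$ must then be paid.

We consider identical, semi-honest clients and require privacy with every DO shuffler, including those whose leakage depends on the messages and the replies. For every workload of counting queries, we characterize the optimal per-query mean square error. It is the crossing number of spanning trees of depth $\Theta(\epsilon/\epsilon_1)$, up to polylogarithmic factors in the error and a constant factor in the depth. This holds for constant $\epsilon\in[8\epsilon_1,1]$, sufficiently many clients, and no collusion between clients and the server. On domains of size $n$, polylogarithmic error costs $O(1)$ payments of $\epsilon_1$ for histograms, $\Theta(\log\log n)$ for real summation, and $\Theta(\log n/\log\log n)$ for the cumulative distribution function.

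## 1 Introduction

The shuffle model lets $n$ clients report to an untrusted server through a channel that hides who sent each message. An $(\epsilon_1,\delta_1)$-*differentially oblivious* shuffler promises less: swapping the messages of two honest clients changes the adversary's view only in the sense of $(\epsilon_1,\delta_1)$-differential privacy (DP). Gordon et al. [14] and Zhou and Shi [17] showed that this suffices for privacy amplification. For locally private randomizers, the perfect-shuffle guarantee survives with an added loss of $(\epsilon_1,\delta_1)$.

Some DO shufflers, such as that of Bünz et al. [6], are set up once and then reuse their permutation. Each client thus has a permanent pseudonym. Zhou and Shi [17, Section 3.3] analyze this setting by treating all messages of a client as one bundle, and conclude that $\epsilon_1$ does not accumulate over time.

In that analysis the server only listens. The rounds amount to one long message, and single-message lower bounds apply, such as the $\Omega(n^{1/3})$ mean square error for real summation [2]. However, a server that collects data over time can also tell the clients what it has seen. This needs no second permutation, and it leads to our question:

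> *How accurate can a protocol over one repeated DO shuffler be if the server gives feedback, and is the shuffler's leakage still paid only once?*

### 1.1 Our Results and Contributions

We show that feedback greatly improves accuracy, and that the improvement can require further payments of $\epsilon_1$. One combinatorial quantity describes the tradeoff for all counting queries.

A *workload* is a set $Q$ of queries $q:\mathcal X\to\{0,1\}$, where $|\mathcal X|=D\ge2$. The server estimates $\sum_i q(x_i)$ for every $q\in Q$. The *error* is the mean square error, maximized over datasets and queries. A query *crosses* an edge $\{a,b\}$ if $q(a)\ne q(b)$.

Let $\kappa_k(Q)$ be the least number with the following property: every subset of $\mathcal X$ has a random rooted spanning tree of depth at most $k$ in which each query crosses at most $\kappa_k(Q)$ edges in expectation. Throughout, $\tilde O$ hides factors polynomial in $\log(nD/\delta)$.

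**Theorem 1** (Protocol from shallow trees)**.** *Let $\epsilon\in(0,1]$, $\delta\in(0,1/2)$, and let $k\ge1$ and $t\ge0$ be integers. There is $B_0=\tilde O(\epsilon^{-2}+t)$ such that, for $n\ge B_0$, every workload $Q$ has a protocol with feedback whose error is*
$$\tilde O\big((\epsilon^{-2}+t)\,\kappa_k(Q)\big).$$
*With any repeated $(\epsilon_1,\delta_1)$-DO shuffler that tolerates $t$ corrupted clients and has $\epsilon_1\le\epsilon/(4k+4)$, the protocol is $(\epsilon,\delta+6(k+1)\delta_1)$-DP against a semi-honest coalition of the server and $t$ clients. There are $O(\log n)$ rounds, and each client sends one non-dummy message.*

Our main result is a converse. Call a protocol *$(\epsilon,\delta)$-DP at leakage $\epsilon_1$* if it is $(\epsilon,\delta)$-DP against the server with every repeated $(\epsilon_1,0)$-DO shuffler.

**Theorem 2** (Shallow trees are necessary)**.** *Let $\epsilon\in(0,1]$, $\delta\le\epsilon/10$, $n\ge D$ and $K=\epsilon/\epsilon_1$. Suppose that a protocol with identical clients and any finite number of feedback rounds is $(\epsilon,\delta)$-DP at leakage $\epsilon_1$. Then its error on $Q$ is*
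$$\Omega\big(\kappa_{16K+3}(Q)/\log^2D\big).$$

Theorem 2 concerns protocols that rely only on the DO guarantee. Its proof uses a shuffler, not necessarily efficient, whose leakage depends on the messages and the public broadcasts. A particular shuffler with stronger properties may allow smaller error.

**Applications to histograms, summation and distribution functions.** These three tasks react very differently to leakage.

**Corollary 3** (Three rates)**.** *Fix $\epsilon\in(0,1]$. Let $n$ be large, $\delta=n^{-\Theta(1)}$, $t=0$ and $\mathcal X=\{1/n,2/n,\dots,1\}$. For $K=\epsilon/\epsilon_1\ge8$, put $k=\lfloor K/4\rfloor-1$ and $\ell=2\lfloor8K\rfloor+2$. The optimal error of protocols with identical clients that are $(\epsilon,\delta)$-DP at leakage $\epsilon_1$ satisfies the following bounds.*

| Task | Upper bound | Lower bound | Least $K$ for polylogarithmic error |
|---|---|---|---|
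| Histogram | $\tilde O(1)$ | | $O(1)$ |
| Real summation | $\tilde O(n^{1/(2^k-1)})$ | $\Omega(n^{1/2^{\ell}}/\ell)$ | $\Theta(\log\log n)$ |
| Distribution function | $\tilde O(n^{1/k})$ | $\Omega(n^{1/\ell}/\ell)$ | $\Theta(\log n/\log\log n)$ |

*The last column refers to error $\log^Cn$ for a sufficiently large fixed $C$.*

In particular, with one permutation the DO shuffle is strictly weaker than the perfect shuffle. The distribution function has polylogarithmic error when $\epsilon_1=0$, and error $n^{\Omega(1)}$ for every constant $\epsilon_1>0$, however small.

## 2 Preliminaries and Definitions

Two distributions are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$. Their total variation distance is then at most $\epsilon/2+\delta$. All message spaces are finite.

**Definition 4** (Repeated DO shuffler)**.** *The shuffler draws a uniform permutation once. In each round it takes one message from every client and gives the server the permuted list. It may read the server's public broadcasts. A client's* bundle *is the sequence of all its messages. The shuffler is $(\epsilon_1,\delta_1)$-DO against $t$ corruptions if, for every fixed sequence of broadcasts and vector of bundles, swapping two honest bundles leaves the view of the server and any $t$ corrupted clients $(\epsilon_1,\delta_1)$-close.*

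For a deterministic server, access to the broadcasts is automatic, since the shuffler can recompute them.

**Definition 5** (Protocol with feedback)**.** *All clients run the same stateful algorithm, each on its own input and independent private coins. Before each round the server broadcasts a message. The* transcript *$\tau$ consists of the broadcasts and the permuted bundles. The server's coins are broadcast, and its estimates are functions of $\tau$. The protocol is $(\epsilon,\delta)$-DP if changing one honest input leaves the adversary's view $(\epsilon,\delta)$-close.*

For a distribution $\lambda$ on queries, put
$$d_\lambda(a,b)=\mathbb E_{q\sim\lambda}\,(q(a)-q(b))^2 .$$
For Boolean queries this is a pseudometric. By the minimax theorem,
$$\kappa_k(Q)=\max_{X\subseteq\mathcal X}\ \max_\lambda\ \min_{T}\ \sum_{e\in T}d_\lambda(e),\tag{1}$$
where $T$ ranges over the rooted spanning trees of $X$ of depth at most $k$.

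## 3 DO-Shuffle Protocols from Shallow Trees

The server divides the domain into cells that each hold about $B$ of the clients due to speak, and joins the cells by a shallow tree. Some clients of each cell blur the distinction between that cell and its parent. A change of input can then be passed along the tree, at one swap per edge. Feedback keeps every cell populated.

### 3.1 Background on Hiding One Message with One Swap

The next lemma is a form of the privacy blanket argument [2] and of the matching argument in [14] and [17, Lemma 8].

**Lemma 6.** *Let $\epsilon'\le1$, and let $\mu,\mu',\omega$ be distributions with $\mu,\mu'\le3\omega$ pointwise. Client 1 draws a message from $\mu$ or $\mu'$, and $m-1$ other clients draw independently from $\omega$. Suppose $m\ge C\log(2/\delta')/\epsilon'^2$ for a large constant $C$. Then the two laws of the multiset of messages are $(\epsilon',\delta')$-close. Given a multiset possible under both laws, the two message vectors can be coupled to differ by at most one swap.*

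*Proof.* Relative to $m$ independent draws from $\omega$, the first law has density equal to the average of $\mu/\omega$ over the multiset. The second has density equal to the average of $\mu'/\omega$. Under either law, the terms of each average lie in $[0,3]$, and $m-1$ of them are independent with mean 1. By Hoeffding's inequality, both averages lie in $1\pm\epsilon'/4$ except with probability $\delta'$. This gives closeness.

Now fix the multiset and distinguish equal elements by tags. Each law picks an element for client 1 and assigns the rest uniformly. Sample a vector from the first law. Independently sample client 1's element from the second law, and swap it into position 1. The remaining assignment is still uniform. □

### 3.2 The Protocol

We may assume $k\le\lceil\log_2D\rceil$. Indeed, Lemma 10(b) below, applied with unit weights on a tree, shows that greater depth lowers $\kappa_k$ by at most a factor $O(\log D)$. Set
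$$\beta=\frac{\delta}{2n},\qquad h=\lceil\log_2D\rceil+\lceil\log_2(n^2/\beta)\rceil,\qquad H=h+1,\qquad B_0=C(H^7+H^3/\epsilon^2+t),$$
where $C$ is a large constant. Let $S$ be the largest integer with $(2^S-1)B_0\le n$, and let $B=n/(2^S-1)\in[B_0,3B_0]$.

**Setup.** The server draws a spanning tree of $\mathcal X$ as in the definition of $\kappa_k$, and broadcasts $\mathcal X$ in depth-first order. Each query changes value at most $2\kappa_k$ times along this list, in expectation.

Each client forms a *key* in $\{0,1\}^h$ from the rank of its input in the list, followed by random bits. We order keys lexicographically and let unused ranks stand for the last element. Queries are thus functions of keys.

Each client also picks one round $s\in\{0,\dots,S-1\}$, with probability $2^s/(2^S-1)$. It sends a dummy symbol in all other rounds.

**Round $s$.** The server holds a partition of the keys into at most $2^s$ intervals, called *cells*. Let $r(c)\in\mathcal X$ be the element represented by the first key of cell $c$.

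The server draws a fresh tree on the set of these elements, as in the definition of $\kappa_k$. It identifies each element with one cell that has this $r$-value, and attaches any other such cells to that one. The result is a tree on the cells of depth at most $k+1$, which the server broadcasts. Write $c^+$ for the parent of $c$; the root is its own parent.

Let $\xi=(\xi_w)$ be pairwise independent uniform signs, indexed by the binary strings of length at most $h$. A seed of $H$ bits specifies them. A client of round $s$ with key $y\in c$ draws its own $\xi$ and sends one of the following, each with probability $1/4$:

1. the symbol $\mathrm{hub}(c)$;
2. the symbol $\mathrm{hub}(c^+)$;
3. $(c,\xi,\sigma)$, where $\sigma$ is a uniform sign;
4. $(c,\xi,\sigma)$, where $\sigma$ is a sign with $\mathbb E[\sigma\mid\xi]=\frac1H\sum_{w\text{ a prefix of }y}\xi_w$.

Call the client *free* in cases 1–3. The message of a free client has a law $\omega_c$ that depends only on its cell.

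**Counting inside a cell.** Let $A\subseteq c$ be a union of $j$ intervals. Split $A$ into at most $2Hj$ disjoint dyadic intervals, and let $W$ be their set of prefixes. For a client in $c$, define $Z_A=4H\sigma\sum_{w\in W}\xi_w$ if it sends a triple, and $Z_A=0$ otherwise. Pairwise independence gives
$$\mathbb EZ_A=\mathbf 1[y\in A],\qquad \mathbb EZ_A^2\le16H^3j,\qquad |Z_A|\le8H^2j.\tag{2}$$
Let $\hat N(A)$ be the sum of $Z_A$ over this round's triples from $c$. For the next round, the server splits each cell into two intervals $A,A'$ that minimize $|\hat N(A)-\hat N(A')|$. An empty interval is discarded.

**Estimation.** To estimate a query $q$, the server adds one term for every non-dummy message. The symbol $\mathrm{hub}(c)$ contributes $q(r(c))$. A triple from $c$ contributes
$$\tfrac32q(r(c))-\tfrac12q(r(c^+))+Z .$$
Here $Z=\pm Z_A$ for $A=\{y\in c:q(y)\ne q(r(c))\}$, with the sign chosen so that $\mathbb EZ=q(y)-q(r(c))$.

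### 3.3 Accuracy and Privacy

**Lemma 7.** *Fix the dataset and the list. With probability at least $1-\beta$, in every round, every cell contains at most $2B$ clients of that round, at least $B/2$ of whom are free.*

*Proof.* Let $F(I)$ be the fraction of all $n$ keys that lie in $I$. Let $N_s(I)$ count the clients of round $s$ with keys in $I$, and put $\eta=1/(100S)$. We claim that the following events hold together with probability at least $1-\beta$.

- All keys are distinct.
- For every $s$ and every interval $I$ with $2^sF(I)\le2$, the count $N_s(I)$ is within $\eta B$ of $2^sBF(I)$. The number of free clients among these is within $\eta B$ of $\frac34\,2^sBF(I)$.
- In every cell with at most $2B$ clients of its round $s$, every subinterval $A$ has $|\hat N(A)-N_s(A)|\le\eta B$.

The first fails with probability at most $\beta/2$. Each instance of the second fails with probability $e^{-\Omega(\eta^2B)}$, by a Chernoff bound. Each instance of the third fails with probability $e^{-\Omega(\eta^2B/H^4)}$, by (2) and Hoeffding's inequality, conditioned on the keys, the chosen rounds and the past. There are $2^{O(H)}$ instances. Since $S\le H$ and $B\ge CH^7$, the claim follows.

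On these events we show by induction that every cell of round $s$ has $|2^sF(c)-1|\le9\eta s$. This is clear for $s=0$.

Suppose it holds for $c$. Then $|\hat N(A)/B-2^sF(A)|\le2\eta$ for all intervals $A\subseteq c$. Because the keys are distinct, some split has $2^s|F(A)-F(A')|\le2^s/n\le\eta$. The chosen split therefore has $2^s|F(A)-F(A')|\le9\eta$. Hence $2^{s+1}F(A)$ and $2^{s+1}F(A')$ are within $9\eta$ of $2^sF(c)$, which completes the induction.

Thus $2^sF(c)\in[0.9,1.1]$ throughout, and the second event gives the lemma. □

**Completing the proof of Theorem 1.** We begin with accuracy. A client with key $y\in c$ contributes $q(y)$ in expectation. By (2), the variance of its contribution is at most
$$2\big(q(r(c))-q(r(c^+))\big)^2+32H^3j_c,\tag{3}$$
where $j_c$ is the number of times $q$ changes value inside $c$. Clients randomize independently, and the errors of successive rounds are martingale differences.

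Given the list, the largest number of speaking clients in a cell of round $s$ has expectation at most $2B+\beta n\le3B$. This number is determined before the round's tree is drawn. The first terms of (3) sum to at most $2\kappa_k$ in expectation over that tree. The sum $\sum_cj_c$ is at most the number of changes along the list. The error is therefore at most $3BS(2+64H^3)\kappa_k$, as claimed.

For privacy, suppose that the input of honest client 1 changes. Condition on the server's coins and on client 1's round $s$ and random key bits. Condition also on all coins of the other clients, except those that choose the messages of the honest free clients of round $s$.

The earlier rounds do not depend on client 1's input. By Lemma 7, outside a set of conditionings of probability $\beta$, every cell has at least $B/2-t-1\ge B/4$ honest free clients other than client 1. Fix such a conditioning.

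We change the law of client 1's message in steps. If its key lies in $c$, we pass from its true law to the constant $\mathrm{hub}(c^+)$, then to $\mathrm{hub}(c^{++})$, and so on up to the root. We then descend in the same way to the true law for its other input. This takes at most $m=2k+2$ steps.

In each step, both laws are at most $3\omega_{\bar c}$ for a single cell $\bar c$. Indeed, $\omega_{\bar c}$ gives mass at least $1/3$ to each of $\mathrm{hub}(\bar c)$ and $\mathrm{hub}(\bar c^+)$. The true law of a key in $\bar c$ is at most $\frac94\omega_{\bar c}$.

Consider one step. Fix all messages of round $s$ except those of client 1 and the honest free clients of $\bar c$. Apply Lemma 6 to this group, with $\epsilon'=\epsilon/(2m)$ and $\delta'=\delta/(6m)$.

The group's multiset determines all broadcasts and all bundles outside the group, independently of the shuffler's coins. Members of the group send only dummies in other rounds, so swapping two of their messages swaps their bundles. Given the multiset, the coupling and Definition 4 therefore make the two views $(\epsilon_1,\delta_1)$-close.

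Either law of the multiset is the sum of a part dominated by $e^{\epsilon'}$ times the other law and a part of mass at most $\delta'$. Averaging shows that the step is $(\epsilon'+\epsilon_1,\delta'+\delta_1)$-close.

Since $m(\epsilon'+\epsilon_1)\le\epsilon\le1$, the whole chain is $(\epsilon,3m(\delta'+\delta_1))$-close. Adding $\beta\le\delta/2$ proves the theorem. □

## 4 Lower Bounds for the Repeated DO Shuffle

We now recover a shallow tree from an arbitrary protocol. Privacy forces short chains of swaps, and accuracy makes the edges of these chains cheap. Throughout this section, fix a protocol that is $(\epsilon,\delta)$-DP at leakage $\epsilon_1$, where $\epsilon\le1$ and $\delta\le\epsilon/10$. Put $K=\epsilon/\epsilon_1$ and $\ell=2\lfloor8K\rfloor+2$.

### 4.1 From Privacy to Few Swaps

An *execution* is a pair $(\tau,b)$, where $\tau$ is a transcript and $b=(b_1,\dots,b_n)$ lists its bundles by sender.

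**Lemma 8.** *The executions on two neighboring datasets can be coupled so that, with probability at least $1/4$, their transcripts agree and their bundle vectors differ by at most $8K$ swaps.*

*Proof.* Define a distance $\rho$ on all executions, including those of probability zero. It equals 1 if the transcripts differ. Otherwise it equals $\min\{1,\epsilon_1j/8\}$, where $j$ is the least number of swaps between the bundle vectors.

Let $W$ be the minimum of $\mathbb E\rho$ over all couplings of the two laws. By Kantorovich duality, some function $f$ that is 1-Lipschitz for $\rho$ has expectations differing by $W$. Since $\rho\le1$, we may take $f$ to have values in $[0,1]$.

Consider a perfect repeated shuffler that, after the last round, also gives the server a bit equal to 1 with probability $0.1+0.8f(\tau,b)$. With the broadcasts fixed, a swap preserves the law of $\tau$. Given $\tau$, it changes the probability of either value of the bit by at most $0.1\epsilon_1$, and hence by a factor of at most $1+\epsilon_1$. This shuffler is therefore $(\epsilon_1,0)$-DO.

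Privacy applied to the extra bit gives $0.8W\le\epsilon/2+\delta\le0.6\epsilon$. By Markov's inequality, an optimal coupling has $\rho<\epsilon\le1$ with probability at least $1/4$. □

### 4.2 From Few Swaps to a Shallow Tree

Fix $X\subseteq\mathcal X$ with $2\le N=|X|\le n$, fix $\lambda$, and write $d=d_\lambda$. An *$\ell$-hop routing of cost $\Lambda$* assigns weights $G(e)\ge0$ to the pairs in $X$ so that:

- $\sum_eG(e)d(e)\le\Lambda$;
- any two points are joined by a random simple path of at most $\ell$ edges that contains each $e$ with probability at most $G(e)$.

**Lemma 9.** *If the protocol has error $\alpha$, there is an $\ell$-hop routing of cost $1024\alpha$. This also holds for real-valued queries.*

*Proof.* Draw the inputs independently and uniformly from $X$. Let $Y_j$ be the input behind position $j$ of the shuffler's output. Given $Y_1,\dots,Y_n$, the probability of $\tau$ is a product of a factor for the server and one factor for each position. Hence the $Y_j$ are independent given $\tau$. Since the clients are identical, positions with equal bundles have equal posteriors.

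Let $Y_j'$ be a conditionally independent copy of $Y_j$. The posterior mean minimizes the mean square error, so each query satisfies
$$\alpha\ \ge\ \mathbb E\sum_j\mathrm{Var}\big(q(Y_j)\mid\tau\big)=\frac12\sum_j\mathbb E\big(q(Y_j)-q(Y_j')\big)^2 .$$
Given $\tau$, decode each bundle to a point $z(\cdot)\in X$ that minimizes the posterior expectation of $d$ from its input. Averaging the inequality over $\lambda$ gives $\mathbb E\sum_id(x_i,z(b_i))\le2\alpha$.

Let $\Gamma$ be the graph on $X$ with edges $\{x_i,z(b_i)\}$, and put $G_0(e)=\Pr[e\in\Gamma]$. Then $\sum_eG_0(e)d(e)\le2\alpha$.

Now fix $u,v\in X$. Draw $x_2,\dots,x_n$ uniformly, and use Lemma 8 to couple the executions with $x_1=u$ and $x_1=v$. Denote their bundle vectors by $b,b'$ and their graphs by $\Gamma,\Gamma'$.

When the coupling succeeds, the decoder is the same in both executions, and $b'$ is obtained from $b$ by a product of at most $\lfloor8K\rfloor$ transpositions. The cycle containing client 1 has the form $i_1=1,i_2,\dots,i_m$, where $m\le\lfloor8K\rfloor+1$ and $b'_{i_{j+1}}=b_{i_j}$ cyclically. Therefore
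$$u,\ z(b_{i_1}),\ x_{i_2},\ z(b_{i_2}),\ \dots,\ x_{i_m},\ z(b_{i_m}),\ v$$
is a walk of at most $\ell$ edges, taken alternately from $\Gamma$ and $\Gamma'$. Shorten it to a simple path.

It remains to remove the conditioning on $x_1$. Given the data, the law of $\Gamma$ depends only on its histogram $(n_a)_{a\in X}$. Conditioning on $x_1=u$ multiplies the probability of a histogram by $Nn_u/n$. This factor has conditional mean at most 2, so it exceeds 32 with probability at most $1/16$. The same holds for $v$.

Let $\mathcal E$ be the event that the coupling succeeds and both factors are at most 32. Then $\Pr[\mathcal E]\ge1/8$, and
$$\Pr[\mathcal E\text{ and }e\in\Gamma\cup\Gamma']\le64\,G_0(e).$$
Drawing the path conditionally on $\mathcal E$ shows that $G=512G_0$ is the required routing. □

The next lemma rounds a routing to a tree with only one extra hop. It uses filtering [16] and moat packing [15].

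**Lemma 10.** *Suppose that $d$ is a pseudometric with an $\ell$-hop routing of cost $\Lambda$. Then $X$ has*

*(a) a spanning tree of depth at most $\ell+1$ and length at most $4\ell(\ell+2)\Lambda$;*

*(b) a spanning tree of depth at most $\log_2N$ and length at most $4\Lambda\log_2N$.*

*Proof.* We first prove a packing bound. Give each point $x$ of a set $U\subseteq X$ a radius $0\le R(x)\le\max_yd(x,y)$. Suppose that $d(x,x')\ge R(x)+R(x')$ for distinct $x,x'\in U$. Then
$$\sum_{x\in U}R(x)\le2\Lambda.\tag{4}$$
To see this, let $\varphi_x=\max\{0,R(x)-d(x,\cdot)\}$. The random path from $x$ to a farthest point gives
$$R(x)\le\sum_{\{a,b\}}G(\{a,b\})\,|\varphi_x(a)-\varphi_x(b)| .$$
The functions $\varphi_x$ are 1-Lipschitz and have disjoint supports. Thus $\sum_x|\varphi_x(a)-\varphi_x(b)|\le2d(a,b)$, and (4) follows.

(a) Fix a root $o$. Let $P_u(0)=o,\dots,P_u(\ell)=u$ be the random path to $u$, padded by repeating $u$. For $0\le i\le\ell$, define
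$$R_i(x)=\min\Big\{R\ge0:\ \Pr[d(P_u(i),x)\le R]\ge\frac{i+1}{\ell+1}\ \text{ for some }u\in X\Big\}.$$
In particular, $R_0(x)=d(x,o)$ and $R_\ell(x)=0$.

Build a set $U_i$ by scanning $X$ in increasing order of $R_i$. Add $x$ unless a previously added $x'$ has $d(x,x')\le R_i(x)+R_i(x')$. Every point then satisfies $d(x,U_i)\le2R_i(x)$. The closed balls of radius $R_i(x)$ around the points $x\in U_i$ are disjoint. We may take $U_0=\{o\}$, and every point is at distance zero from $U_\ell$.

Let $i\ge1$ and $x\in U_i$, and suppose $R_{i-1}(x)>R_i(x)$. Let $u$ attain the definition of $R_i(x)$. By minimality,
$$\Pr[d(P_u(i-1),x)<R_{i-1}(x)]<\frac{i}{\ell+1}.$$
So, with probability at least $1/(\ell+1)$, the $i$-th edge of $P_u$ ends in the ball of $x$ and has length at least $R_{i-1}(x)-R_i(x)$. Consequently,
$$R_{i-1}(x)\le R_i(x)+(\ell+1)\sum_{e\text{ with an end in the ball of }x}G(e)d(e).$$
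This also holds trivially if $R_{i-1}(x)\le R_i(x)$. An edge meets at most two of the balls, so summing and using (4) gives
$$\sum_{x\in U_i}d(x,U_{i-1})\le2\sum_{x\in U_i}R_{i-1}(x)\le4(\ell+2)\Lambda .$$

Join each point of $U_i$ to its nearest point in $U_{i-1}$, and each point of $X$ to its nearest point in $U_\ell$. Every point is now within $\ell+1$ edges of $o$. A breadth-first tree of this graph proves (a).

(b) Let $U\subseteq X$ have at least two points, and join each to a nearest other point of $U$. Apply (4) with half these distances as radii. The graph has length at most $4\Lambda$ and no isolated vertex.

Two-color a spanning forest of this graph and keep the smaller class in each component. Attach every other point to a kept neighbor. This at least halves $U$ and costs at most $4\Lambda$. Start from $X$ and repeat until one point remains. □

**Completing the proof of Theorem 2.** For every $X$ and $\lambda$, Lemma 9 gives an $\ell$-hop routing of cost $O(\alpha)$. Apply Lemma 10(a) if $\ell<\log_2D$, and Lemma 10(b) otherwise. We obtain a spanning tree of depth at most $\ell+1\le16K+3$ and length $O(\alpha\log^2D)$. The theorem follows from (1). □

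### 4.3 Application: Histograms, Summation and Distribution Functions

We now prove Corollary 3.

**Histograms.** The queries are the indicators of single points. On any subset, take a star with a uniformly random center. Each query crosses fewer than two edges in expectation. Hence $\kappa_1\le2$, and Theorem 1 applies.

**Upper bound for distribution functions.** The queries are the thresholds $\mathbf 1[x\le j/n]$. Let $A=\lceil n^{1/k}\rceil$. For $j=0,\dots,k$, divide $(0,1]$ into $A^j$ equal half-open intervals, called the intervals of level $j$.

Given a subset of $\mathcal X$, join its least point in each interval of level $j\ge1$ to its least point in the enclosing interval of level $j-1$, omitting loops. This is a spanning tree of depth at most $k$. A threshold crosses at most $A$ edges per level, so $\kappa_k\le kA$.

**Upper bound for summation.** Use the same construction with $A=\lceil n^{1/(2^k-1)}\rceil$ and $A^{2^j-1}$ intervals at level $j$. The squared lengths of the edges at level $j$ sum to at most
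$$A^{2^j-1}\cdot A^{-2(2^{j-1}-1)}=A .$$

Run the protocol of Section 3 with these trees, the natural order, and $q(x)=x$. Inside a cell $c$, the function $q-q(r(c))$ is a nonnegative combination of indicators of intervals. Its coefficients sum to the increase $\Delta_c$ of $q$ across $c$. Let $Z$ be the same combination of the corresponding estimators.

By (2) and Minkowski's inequality, (3) holds with $\Delta_c^2$ in place of $j_c$. Since $\sum_c\Delta_c\le1$, the error is $\tilde O(A)$. The privacy proof is unchanged.

**Lower bounds.** Take $X=\mathcal X$. A uniform threshold gives $d(a,b)=|a-b|$, and summation gives $d(a,b)=|a-b|^2$. Write $d=|a-b|^p$ to treat both cases.

Lemma 9 gives an $\ell$-hop routing of cost $\Lambda=O(\alpha)$. The path between the two extreme points shows that $\ell\Lambda\ge1/4$. Put $M=12\ell\Lambda\ge3$, and define
$$r_0=1/n,\qquad r_{j+1}=\min\{1,\ r_j+(Mr_j)^{1/p}\}.$$

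Choose $v\in X$ uniformly, and draw the path from $v$ to a farthest point, which is at distance at least $1/4$. Edges with $|a-b|>(Mr_j)^{1/p}$ have total weight at most $1/(12\ell r_j)$. Any fixed edge has an end within $r_j$ of $v$ with probability at most $6r_j$. So the path uses such a long edge with an end within $r_j$ of $v$ with probability at most $1/(2\ell)$.

With positive probability this happens for no $j<\ell$. Then the $j$-th vertex of the path is within $r_j$ of $v$, by induction, and hence $r_\ell\ge1/4$.

On the other hand, $r_{j+1}\le2(Mr_j)^{1/p}$. For $p=1$ this gives $r_\ell\le(2M)^\ell/n$, so $\alpha=\Omega(n^{1/\ell}/\ell)$. For $p=2$ it gives $r_\ell\le4Mn^{-1/2^\ell}$, so $\alpha=\Omega(n^{1/2^\ell}/\ell)$. The last column of the table follows by solving for $K$. □

## 5 Related Work

**The DO-shuffle model.** The closest works are [14, 17], whose one-swap argument we use in Lemma 6. Zhou, Shi, Chan and Maimon [18] derive amplification from a general composition theory. Ghazi et al. [13] give accurate summation from several parallel imperfect shufflers whose permutations do not depend on the messages. These are all upper bounds. We know of no earlier error lower bound that grows with $\epsilon_1$.

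Zhou and Shi pay $O(\log\log n)\cdot\epsilon_1$ for a multi-message summation protocol based on [3]. Corollary 3 shows that this order is necessary and sufficient for polylogarithmic error with one pseudonym and feedback. It gives no lower bound for their multi-message model.

**Interaction and general workloads.** The single-message lower bounds of [2, 12] concern protocols without feedback. The histogram bound of [12] is for the maximum error over all queries, whereas we bound the mean square error of each query. The amplification theorem of Feldman et al. [11] allows adaptively chosen locally private randomizers. Beimel et al. [5] show that two fresh multi-message shuffles support general secure computation with an honest majority. Edmonds et al. [10] characterize general workloads by factorization norms, in the non-interactive local model and for large datasets in the central model.

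**Shallow trees.** Spanning trees of low crossing number were developed by Chazelle and Welzl [8]. The inner minimum in (1) is the $k$-hop spanning tree problem [1]. The $n^{1/k}$ tradeoff between depth and length on the line is known from Dinitz, Elkin and Solomon [9], and Section 4.3 uses a fractional analogue. Independence of the inputs given a transcript is a standard tool for local lower bounds [7]. Our reports inside a cell follow the random-sign frequency oracle of Bassily and Smith [4].

## 6 Conclusion

With feedback, the leakage of a repeated DO shuffler must in general be paid more than once. The affordable number of payments, $\epsilon/\epsilon_1$, acts as a depth limit on a spanning tree of the domain. The crossing number of that tree determines the error.

Our upper bound grows linearly with the number of colluding clients, and our lower bound omits the factor $\epsilon^{-2}$. We leave open the right dependence on both parameters, as well as the case of clients whose algorithms depend on their identities.
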